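\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\step}[2]{\medskip\noindent\textrm{#1.} \textit{#2}\par\nopagebreak}

\begin{document}

\title{Multivalued Stochastic Delay Differential Equations and Value Functions with Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the present state and finitely many continuous functionals of the past determine the value function associated with
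\[
dX(t)+\partial\varphi(X(t))dt\ni\big(A_0X(t)+A_1Y(t)+BX(t-\delta)+u(t)\big)dt+dW(t),\quad t\in(s,T].
\]
Here $\varphi$ is convex, $Y$ is an exponential moving average of $X$ and $B$ is invertible. The terminal cost satisfies an exponential growth condition, and the control is either absent or penalized quadratically.

For $A_0=A_1=0$, a cost $h(X(T))$ and $T-s\leq\delta$, we find all such pairs $(\varphi,h)$, in every dimension and with no smoothness assumption. The cost must depend only on an orthogonal factor of $\varphi$ which is the sum of a quadratic function and of one-dimensional potentials $\alpha e^{-\omega x}+\beta x$.

We then allow arbitrary $A_0,A_1,s$ and costs $h(X(T),Y(T))$. If the domain of $\varphi$ contains no line, a value function with finite memory at time $s$ does not depend on the present state, and one which depends only on the state and the moving average is constant.
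\end{abstract}

\textbf{AMS Classification subjects}: 60H10, 93E20, 34K50, 93B15.\smallskip

\textbf{Keywords or phrases}: Multivalued SDE with delay; Finite dimensional reduction; Exponential potential; Backward uniqueness.

\section{Introduction}

The state of a system with delay is a whole path, and explicit solutions of control problems usually rest on summarizing that path by a few numbers. We examine whether this is possible for the stochastic delay variational inequality
\begin{equation}
\left\{
\begin{array}{l}
dX(t)+\partial\varphi(X(t))dt\ni\big(A_0X(t)+A_1Y(t)+BZ(t)+u(t)\big)dt+dW(t),\quad t\in(s,T],\medskip\\
X(s)=x,\qquad X(t)=\eta(t-s),\quad t\in[s-\delta,s),
\end{array}
\right. \label{svi}
\end{equation}
where $\delta>0$, the matrix $B$ is invertible and
\[
Y(t):=\int_{-\delta}^{0}e^{\lambda r}X(t+r)dr,\qquad Z(t):=X(t-\delta).
\]
The convex function $\varphi$ may be the indicator of a closed convex set, which gives normal reflection. It may also be a barrier, a nonsmooth function such as $|x|$, or a smooth potential.

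Given a terminal cost $h$, we consider the \emph{uncontrolled problem}
\begin{equation}
V(s,x,\eta)=\E\,h(X(T),Y(T)),\qquad u=0, \label{unc}
\end{equation}
and the \emph{controlled problem}
\begin{equation}
V(s,x,\eta)=\inf_u\E\Big[\frac12\int_s^T|u(t)|^2dt+h(X(T),Y(T))\Big]. \label{con}
\end{equation}
We put $g=h$ in the first case and $g=e^{-h}$ in the second, and we suppose that $h$ and $g$ are continuous with at most exponential growth. We say that $V$ has \emph{finite memory} at time $s$ if $V(s,x,\eta)=\tilde V(x,S(\eta))$ for a continuous, possibly nonlinear, map $S$ with values in some $\R^n$.

Equations of type (\ref{svi}), with general Lipschitz coefficients, were studied by Diomande \& Maticiuc \cite{DM}, following the work of Asiminoaei \& R\u{a}\c{s}canu \cite{AR} and C\'epa \cite{Ce} on equations without delay. To obtain a Hamilton-Jacobi-Bellman equation, they assume that the value function depends on the initial path $\xi$ only through $\xi(0)$ and
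\[
y(\xi):=\int_{-\delta}^0e^{\lambda r}\xi(r)dr.
\]
This leads to the question treated here: \emph{which convex functions $\varphi$ are compatible with this reduction, or with any other?}

Without the multivalued term, reductions go back to Kolmanovskii \& Maizenberg \cite{KM} and Elsanosi, \O ksendal \& Sulem \cite{EOS}. Larssen \& Risebro \cite{LR} and Bauer \& Rieder \cite{BR} give conditions under which the state and the moving average suffice. For distributed delays, Federico \& Tankov \cite{FT} give sufficient conditions for a representation by finitely many linear functionals. These works prescribe the form of the statistics. We know of no earlier classification of the potentials, and of no earlier obstruction due to a state constraint.

Our first result concerns $A_0=A_1=0$ and $h=h(x)$. At a time $s\geq T-\delta$, finite memory holds if and only if, in suitable orthogonal coordinates $x=(x_G,x_1,\dots,x_k,x_F)$,
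\[
\varphi(x)=q(x_G)+\sum_{j=1}^k\big(\alpha_je^{-\omega_jx_j}+\beta_jx_j\big)+\psi(x_F)
\]
with $q$ quadratic, and $g$ is a polynomial in $e^{\omega_1x_1},\dots,e^{\omega_kx_k}$ with coefficients depending on $x_G$ (Theorem \ref{main}). Sufficiency is elementary, since the Ornstein-Uhlenbeck process $X_G$ and the Shiryaev processes $e^{\omega_jX_j}$ solve linear equations. The point is that there are no other cases. If moreover $B$ is scalar and $g$ has polynomial growth, we deduce a necessary and sufficient condition for finite memory on all of $[0,T)$, in which only the quadratic factor remains (Corollary \ref{alltimes}).

Our second result holds for all $A_0,A_1$, all costs $h(x,y)$ as above and each single time $s<T$. Finite memory forces $V(s,\cdot,\eta)$ to be constant along every normal direction of $\mathrm{Dom}(\varphi)$ (Theorem \ref{wall}). If this domain contains no line, as for a bounded set or an orthant, problems (\ref{unc}) and (\ref{con}) satisfy the assumption of \cite{DM} only when $V$ is constant (Corollary \ref{ansatz}). Finally, consider reflection on a half-line with $A_0=A_1=0$ and a nonperiodic cost $h(x)$ such that $g'$ is continuous with at most exponential growth. Then $V(T-\delta,\cdot,\eta)$ determines the entire path $\eta$ (Theorem \ref{recall}). We do not treat multiplicative noise or running costs on the state, and we do not classify the potentials at a single time $s<T-\delta$.

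Several tools come from other subjects. Lie algebras of differential operators govern finite dimensional filters (Hazewinkel \& Marcus \cite{HM}; the exponential potentials play a role like that of the drifts of Bene\v{s} \cite{Be}) and finite dimensional interest rate models (Bj\"ork \& Svensson \cite{BS}, Filipovi\'c \& Teichmann \cite{FiT}). The maximal rank argument belongs to nonlinear realization theory, see Jakubczyk \cite{Ja}. The use of the Borsuk-Ulam theorem against continuous statistics follows DeVore, Howard \& Micchelli \cite{DHM}.

Section 2 contains the assumptions, the basic estimates and the classification. Section 3 deals with state constraints.

\section{Potentials with finite memory}

\subsection{Notations and assumptions}

Let $W$ be a standard $d$-dimensional Brownian motion. Controls are $\R^d$-valued, progressively measurable for its augmented filtration, and satisfy $\E\int_s^T|u|^2dt<\infty$. We write $\langle x\rangle=(1+|x|^2)^{1/2}$. The following assumptions are in force throughout.

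\begin{itemize}
\item[$\mathrm{(H}_1\mathrm{)}$] $\varphi:\R^d\to[0,+\infty]$ is convex and lower semicontinuous, $\varphi(0)=0$ and $0\in D:=\mathrm{Int}(\mathrm{Dom}(\varphi))$.
\item[$\mathrm{(H}_2\mathrm{)}$] $\lambda\in\R$, $A_0,A_1,B\in\R^{d\times d}$ and $B$ is invertible.
\item[$\mathrm{(H}_3\mathrm{)}$] $h:\bar D\times\R^d\to\R$ is continuous and $|h(x,y)|+|g(x,y)|\leq Ce^{\kappa(|x|+|y|)}$ for some $C,\kappa>0$.
\end{itemize}

As usual, $\partial\varphi(X)dt$ stands for $dK$, where $K$ is continuous with bounded variation, $X$ stays in $\bar D$, and for every continuous path $\gamma$
\begin{equation}
(\gamma-X)\cdot dK+\varphi(X)dt\leq\varphi(\gamma)dt. \label{vi}
\end{equation}
Let $\mathcal C=\mathcal C([-\delta,0];\bar D)$, with the uniform distance. In the proofs we also use histories in $L^1=L^1(-\delta,0;\R^d)$, which need not take values in $\bar D$.

\begin{proposition}\label{est}
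For $x\in\bar D$ and $\eta\in L^1$, equation (\ref{svi}) has a unique solution, which is a measurable function of the path $W+\int u\,dt$. For $u=0$ and every $p>0$,
\begin{equation}
\sup_{[s,T]}|X^{x,\eta}-X^{x',\eta'}|\leq C\big(|x-x'|+\|\eta-\eta'\|_{L^1}\big),\qquad
\E\exp\big(p\sup_{[s,T]}|X^{x,\eta}|\big)<\infty, \label{lip}
\end{equation}
with a deterministic constant $C$.
\end{proposition}

\begin{proof}
By \cite{Ce}, for continuous $f$ with $f(s)\in\bar D$, the problem $X+K=f$, $K(s)=0$, with (\ref{vi}) has a unique solution, and $X$ depends continuously on $f$. If $f-f'$ is absolutely continuous, monotonicity gives
\[
|X(t)-X'(t)|\leq|f(s)-f'(s)|+\int_s^t|d(f-f')|.
\]
Picard iteration and Gronwall's inequality yield the solution and the first estimate. For the second we may take $x=0$, $\eta=0$. Since $X\cdot dK\geq0$, It\^o's formula and Gronwall's inequality give $\sup\langle X\rangle\leq C(1+\sup|M|)$, where the martingale $M=\int\langle X\rangle^{-1}X\cdot dW$ has quadratic variation at most $T$.
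\end{proof}

For fixed $s$, and with $u=0$, set
\[
U(\eta)(x):=\E\,g\big(X^{x,\eta}(T),Y^{x,\eta}(T)\big).
\]
By (\ref{lip}) this function is jointly continuous on $L^1\times\bar D$. In problem (\ref{unc}) we have $V=U$. In problem (\ref{con}) we have $V=-\log U$, by the Bou\'e-Dupuis formula
\[
-\log\E e^{-\Phi(W)}=\inf_u\E\Big[\frac12\int|u|^2dt+\Phi\Big(W+\int u\,dt\Big)\Big],
\]
which holds whenever $\Phi(W)$ and $e^{-\Phi(W)}$ are integrable (\cite{BD}, \cite[Theorem 1.1]{HW}). It is therefore enough to study $U$.

\begin{definition}\label{fm}
The value function has finite memory at time $s$ if there are $n\geq1$, a continuous map $S:\mathcal C\to\R^n$ and an arbitrary function $\tilde V$ such that $V(s,x,\eta)=\tilde V(x,S(\eta))$ for all $(x,\eta)\in\bar D\times\mathcal C$.
\end{definition}

\begin{remark}\label{diag}
The present state must be kept apart from the past, for otherwise $S=V$ would always do. The definition covers the usual formulations. If $V(s,\xi(0),\xi)=\tilde V(\xi(0),S(\xi))$ on $\mathcal C$, with $\tilde V$ continuous and $S$ continuous for the $L^1$ norm, then finite memory follows by modifying $\eta$ near $0$.

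For $S=y$ no continuity of $\tilde V$ is needed. A $D$-valued $\eta\in\mathcal C$ is an $L^1$ limit of paths $\xi\in\mathcal C$ with $\xi(0)=x$ and $y(\xi)=y(\eta)$, and a general $\eta\in\mathcal C$ is the limit of $c\eta$ as $c\uparrow1$.
\end{remark}

\begin{lemma}\label{rank}
Suppose that $V$ has finite memory at time $s$, with $n$ statistics. Let $\theta\mapsto\eta_\theta$ be a continuous map from an open subset of $\R^p$ to the $\bar D$-valued elements of $L^1$. Let $\pi$ be a map from functions on $\bar D$ to a normed space. Wherever $\theta\mapsto\pi U(\eta_\theta)$ is differentiable, its rank is at most $n$.
\end{lemma}

\begin{proof}
Otherwise the derivative at some $\theta_0$ is injective on a subspace of dimension $n+1$. Then $U(\eta_{\theta_0+\theta})\neq U(\eta_{\theta_0-\theta})$ for all $\theta$ in a small sphere of that subspace.

Extend $\eta_\theta$ by zero and mollify it at scale $1/j$. Since $\bar D$ is convex, this gives a continuous map $\theta\mapsto\eta^j_\theta\in\mathcal C$. By the Borsuk-Ulam theorem, some $\theta_j$ in the sphere satisfies $S(\eta^j_{\theta_0+\theta_j})=S(\eta^j_{\theta_0-\theta_j})$. These two histories have the same $U$. Passing to a convergent subsequence of $(\theta_j)$ gives a contradiction.
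\end{proof}

The classification is the following.

\begin{theorem}\label{main}
Assume $\mathrm{(H}_1-\mathrm{H}_3\mathrm{)}$, $A_0=A_1=0$ and $h=h(x)$, and let $0<T-s\leq\delta$. Then $V$ has finite memory at time $s$ if and only if there is an orthogonal decomposition
\[
\R^d=G\oplus\R e_1\oplus\dots\oplus\R e_k\oplus F,\qquad k\geq0,\quad|e_j|=1,
\]
with coordinates $(x_G,x_1,\dots,x_k,x_F)$, such that
\begin{align}
\varphi(x)&=q(x_G)+\sum_{j=1}^k\big(\alpha_je^{-\omega_jx_j}+\beta_jx_j\big)+\psi(x_F),\label{phi}\\
g(x)&=\sum_{l\in\{0,\dots,J\}^k}g_l(x_G)\prod_{j=1}^ke^{l_j\omega_jx_j}.\label{g}
\end{align}
Here $q$ is a convex polynomial of degree at most two, $\alpha_j,\omega_j>0$, $\beta_j\in\R$, $\psi$ is convex and lower semicontinuous, $J\in\mathbb N$, and the $g_l$ are continuous. The spaces $G$ and $F$ may be $\{0\}$.
\end{theorem}

\begin{example}
Let $d=1$, $\varphi(x)=e^{-x}+x-1$ and $h(x)=-x$ in the controlled problem. For $T-s\leq\delta$, equation (\ref{mom}) below gives
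\[
V(s,x,\eta)=-\log\Big(e^{x+I(s)}+\int_s^Te^{I(t)}dt\Big),\qquad I(t)=\int_t^T\Big(B\eta(r-s-\delta)-\frac12\Big)dr.
\]
Two statistics suffice, but no finite family of linear ones does. Indeed, $\int_s^Te^{I(t)}dt$ is strictly convex in $\eta$ along every direction that does not vanish on $[-\delta,T-s-\delta]$.
\end{example}

\begin{corollary}\label{alltimes}
Assume $\mathrm{(H}_1-\mathrm{H}_3\mathrm{)}$, $A_0=A_1=0$, $B=c\,\mathrm{Id}$ and $h=h(x)$. Suppose that $g$ has polynomial growth, which in the controlled problem holds if $h$ is bounded below. For any $T>0$ the following are equivalent:
\begin{itemize}
\item[$(a)$] $V$ has finite memory at every $s\in[0,T)$;
\item[$(b)$] $V$ has finite memory at some $s\in[0,T)$ with $s\geq T-\delta$;
\item[$(c)$] there is an orthogonal decomposition $\R^d=G\oplus F$ such that $h=h(x_G)$ and $\varphi(x)=q(x_G)+\psi(x_F)$, with $q$ a polynomial of degree at most two.
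\end{itemize}
In this case $\dim G$ linear statistics suffice at every time.
\end{corollary}

\begin{proof}
Clearly $(a)$ implies $(b)$. A function (\ref{g}) of polynomial growth does not depend on $x_1,\dots,x_k$, so the $e_j$ may be put in $F$, and $(b)$ implies $(c)$. Under $(c)$, the component $X_G$ solves a closed linear delay equation with additive noise. Thus $X_G(T)$ is the sum of a linear function of $x$, a continuous linear function $S(\eta)\in G$, and a random vector that does not depend on $(x,\eta)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We shift time so that $s=0$ and $T\leq\delta$. The delay term is then the deterministic drift $a(t)=B\eta(t-\delta)$.

Suppose first that (\ref{phi}) and (\ref{g}) hold. The components $X_G,X_1,\dots,X_k$ solve separate equations and are independent. If $Q$ is the Hessian of $q$, the law of $X_G(T)$ depends on $\eta$ only through $\int_0^Te^{-(T-t)Q}a_G(t)dt$. By It\^o's formula and (\ref{lip}), the moments $m_l(t)=\E e^{l\omega_jX_j(t)}$ satisfy $m_0=1$ and
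\begin{equation}
m_l'=\Big(l\omega_j(a_j(t)-\beta_j)+\frac12l^2\omega_j^2\Big)m_l+l\alpha_j\omega_j^2m_{l-1}. \label{mom}
\end{equation}
Hence $m_l(T)$ is a polynomial in $e^{\omega_jx_j}$ whose coefficients are continuous in $\eta$. The $g_l$ have at most exponential growth, by polynomial interpolation. So $V$ has finite memory.

For the converse we need the transition semigroups. Put
\[
\rho=e^{-2\varphi},\qquad\kappa'=\kappa+1,\qquad dm=\rho\,e^{-2\kappa'\langle x\rangle}dx,\qquad H=L^2(m).
\]
Then $m$ is finite and $g\in H$. Let $H^1$ be the closure of $C_c^\infty(\R^d)$ for the norm $\|f\|_H+\|\nabla f\|_H$. The gradient is closable because $\rho$ is locally bounded below in $D$. Let $\mathcal A\leq0$ be the self-adjoint operator of the form $\frac12\int|\nabla f|^2dm$ on $H^1$, and let $\mathcal D$ be its domain, with the graph norm. On $\mathcal D$ define
\[
L=\mathcal A+\kappa'\nabla\langle x\rangle\cdot\nabla,\qquad L_a=L+a\cdot\nabla\quad(a\in\R^d).
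\]
Testing against $\chi e^{2\kappa'\langle x\rangle}$ with $\chi\in C_c^\infty(\R^d)$, we find
\begin{equation}
\mathrm{div}(\rho\nabla f)=2\rho\,Lf\quad\text{in the sense of distributions on all of }\R^d,\qquad f\in\mathcal D. \label{div}
\end{equation}

\begin{lemma}\label{semi}
The operator $L_a$ generates a semigroup $P^a_t$ of injective operators on $H$, and $(t,a)\mapsto P^a_t$ is real analytic from $(0,\infty)\times\R^d$ to $\mathcal L(H,\mathcal D)$. If $f$ is continuous and $|f|\leq Ce^{\kappa|x|}$, then so is $P^a_tf$, with another constant $C$, and $P_t^af(x)=\E f(X(t))$, where $dX+\partial\varphi(X)dt\ni a\,dt+dW$ and $X(0)=x$.
\end{lemma}

\begin{proof}
Since $\|\nabla f\|^2\leq2\|\mathcal Af\|\|f\|$, the first order terms have relative bound zero with respect to $\mathcal A$. The Neumann series for the resolvent of $L_a$ therefore converges on a translate of the sector $|\arg\zeta|\leq3\pi/4$, uniformly for bounded complex $a$. The Dunford integral gives the semigroup and its analyticity. If $P^a_tf=0$ for one $t$, the same holds for all later times, hence for all $t>0$, and $f=0$.

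Let $f\in C_c^\infty(\R^d)$. Replace $\varphi$ by its Moreau-Yosida regularization $\varphi_\epsilon$, which defines $X_\epsilon$ and $m_\epsilon$. By convexity, the functions $f_\epsilon(t,x)=\E f(X_\epsilon(t))$ are bounded and Lipschitz in $x$, uniformly in $\epsilon$. Their Kolmogorov equation, whose drift is Lipschitz, gives for $\chi\in C_c^\infty(\R^d)$
\[
\frac d{dt}\int f_\epsilon\chi\,dm_\epsilon=\int\Big[-\frac12\nabla f_\epsilon\cdot\nabla\chi+\chi\,(a+\kappa'\nabla\langle x\rangle)\cdot\nabla f_\epsilon\Big]dm_\epsilon.
\]
For $x\in D$ we have $X_\epsilon(t)\to X(t)$ in $L^2$ (see \cite{AR} or \cite[Section 2.2]{DM}). The gradients converge weakly$^*$ on $D$, and the densities of $m_\epsilon$ decrease to that of $m$. So $\E f(X(t))$ satisfies the same identity with $m$. Being bounded and Lipschitz, it is bounded in $H^1$. Uniqueness of variational solutions identifies it with $P^a_tf$.

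The general case and the growth bound follow by dominated approximation, from (\ref{lip}) and $|X^x(t)-X^0(t)|\leq|x|$.
\end{proof}

Assume from now on that $V$ has finite memory at time $0$, with $n$ statistics.

\step{A}{An invariant finite dimensional family}

For $p\geq1$ let $\Theta_p$ be the open convex set of $\theta=(t_1,a_1,\dots,t_p,a_p)$ with $t_i>0$, $\sum t_i<T$ and $a_i\in BD$. The map
\[
w(\theta)=P^{a_p}_{t_p}\cdots P^{a_1}_{t_1}g
\]
is analytic from $\Theta_p$ to $\mathcal D$. On a hyperplane $\sum t_i=c$, the Markov property gives $P^0_{T-c}w(\theta)=U(\eta_\theta)$ for a $D$-valued step function $\eta_\theta$, continuous in $\theta$ for the $L^1$ norm. By Lemma \ref{rank} and injectivity, $w$ has rank at most $n$ on this hyperplane. So it has rank at most $n+1$ on $\Theta_p$.

Choose $p$ and a ball $\Theta\subset\Theta_p$ on which the rank has its largest value $N$ over all $p$ and $\theta$. We may suppose that the same $N$ partial derivatives form a basis of $\mathcal T_\theta:=\mathrm{Range}\,dw(\theta)$ throughout $\Theta$.

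Append one more pair $(t,a)$ to $\theta\in\Theta$, with $t$ small. The range of the new derivative contains $P^a_t(\mathcal T_\theta+\R L_aw(\theta))$. Maximality and injectivity give $L_aw(\theta)\in\mathcal T_\theta$ for all $a$ in the open set $BD$. Hence $Lw(\theta)$ and $\partial_iw(\theta)$ belong to $\mathcal T_\theta\subset\mathcal D$, where $\partial_i=\partial/\partial x_i$. By Cramer's rule, there are analytic vector fields $\hat L,\hat\partial_i$ on $\Theta$ with
\[
Lw=\hat Lw,\qquad\partial_iw=\hat\partial_iw.
\]
The operators $L,\partial_i:\mathcal D\to H$ are bounded and commute with derivatives in $\theta$. By induction, for $O_1,\dots,O_j\in\{L,\partial_1,\dots,\partial_d\}$,
\begin{equation}
O_1\cdots O_jw=\hat O_j\cdots\hat O_1w\in\mathcal D. \label{words}
\end{equation}
Commutators of vector fields are vector fields, so every iterated commutator of $L,\partial_1,\dots,\partial_d$ maps $w(\theta)$ into $\mathcal T_\theta$. Also, by (\ref{words}) and Sobolev embedding, $w(\theta)(x)$ is smooth on $\Theta\times D$ and analytic in $\theta$.

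\step{B}{Continuation across the boundary and splitting of $\varphi$}

Let $\Theta'$ be a smaller concentric ball. There is $r>0$ such that, for $\theta\in\Theta'$ and $|v|<r$, the flow of $\sum v_i\hat\partial_i$ from $\theta$ stays in $\Theta$ up to time one. Its endpoint $\theta^v$ is analytic in $(\theta,v)$. If $x,x+v\in D$, the function $t\mapsto w(\theta^{tv})(x+(1-t)v)$ has derivative zero, so
\begin{equation}
w(\theta)(x+v)=w(\theta^v)(x). \label{transl}
\end{equation}
The right side continues $w$ analytically to $\Theta'\times\{x+v:|v|<r\}$. Two such continuations agree, since two of these balls meet, if at all, in a convex set which intersects $D$. Thus $w$, and with it $Lw=\hat Lw$, is analytic on $\Theta'\times D_r$, where $D_r$ is the open $r$-neighbourhood of $D$. Identity (\ref{transl}) persists there for small $v$.

Let $E$ be the span of all the gradients $\nabla w(\theta)(x)$ with $(\theta,x)\in\Theta'\times D_r$, and let $F=E^\perp$. Then $w$ and $Lw$ are constant along $F$. For each fixed $x_0\in D_r$,
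\begin{equation}
\mathrm{span}\{\nabla w(\theta)(x_0):\theta\in\Theta'\}=E. \label{span}
\end{equation}
Indeed, if $e$ is orthogonal to the left side, then (\ref{transl}) shows that each $\partial_ew(\theta)$ vanishes near $x_0$, hence everywhere.

Equation (\ref{div}) now reads $\nabla w\cdot\nabla\rho=(2Lw-\Delta w)\rho$ on $D_r$. By (\ref{span}), for $e\in E$ and near any point of $\bar D$,
\[
\partial_e\rho=\gamma_e\rho
\]
in the sense of distributions, where $\gamma_e$ is analytic and constant along $F$. So $\rho$ is locally the product of a positive smooth function and a function constant along $e$. Since $\mathbf 1_D=\mathbf 1_{\{\rho>0\}}$ almost everywhere, we get $\partial_e\mathbf 1_D=0$ on $\R^d$, and therefore $D+E=D$.

On $D$, the derivative $\partial_e\varphi=-\gamma_e/2$ is analytic and constant along $F$. Consequently $\varphi|_E$ is finite and analytic, and
\begin{equation}
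\varphi(x)=\varphi(x_E)+\varphi(x_F) \label{split}
\end{equation}
on $D$. This identity extends to $\bar D$ because $\varphi(x)=\lim_{c\uparrow1}\varphi(cx)$, and both sides are infinite outside $\bar D$. We set $\psi=\varphi|_F$.

In steps C--F we work on $E$ and write $\varphi$ for $\varphi|_E$. On the functions (\ref{words}), $L$ acts as $\frac12\Delta-\Gamma_\varphi$, where $\Gamma_f:=\nabla f\cdot\nabla$. If $E=\{0\}$, these steps are void.

\step{C}{$\varphi$ is an exponential polynomial}

Let $\mathfrak g$ be the complex Lie algebra of differential operators on $E$ generated by $L$ and the $\partial_e$, $e\in E$. Let $\mathfrak v$ be the subalgebra of vector fields in $\mathfrak g$. Step A gives
\begin{equation}
\dim\{Ow(\theta):O\in\mathfrak g\}\leq N,\qquad\theta\in\Theta'. \label{dim}
\end{equation}
Choose $\dim E$ of the functions $w(\theta)$ whose gradients form a basis of $E$ at $0$. An analytic vector field that annihilates all of them is zero. Hence $\dim\mathfrak v<\infty$.

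We have $[L,\partial_e]=\Gamma_{\partial_e\varphi}$ and $[\partial_e,\Gamma_f]=\Gamma_{\partial_ef}$. So $\varphi$ and its derivatives span a finite dimensional complex space. Decomposing it into joint generalized eigenspaces of the $\partial_e$, we obtain
\[
\varphi(x)=\sum_{\mu\in\Lambda}p_\mu(x)e^{\mu\cdot x},
\]
with nonzero polynomials $p_\mu$ and a finite set $\Lambda=\bar\Lambda\subset E+iE$ of \emph{frequencies}. We put $p_0=0$ if $0\notin\Lambda$.

On the generalized eigenspace of $\mu\neq0$, some $\partial_e$ is invertible. Thus $p_\mu e^{\mu\cdot x}$ and $e^{\mu\cdot x}$ are combinations of derivatives of $\varphi$ of positive order. It follows that
\begin{equation}
\Gamma_{e^{\mu\cdot x}}\in\mathfrak v\quad(\mu\in\Lambda\setminus\{0\}),\qquad L^\circ:=\frac12\Delta-\Gamma_{p_0}\in\mathfrak g. \label{parts}
\end{equation}

\step{D}{The effect of one frequency}

Suppose that $\mu=-\omega e\in\Lambda$, where $e\in E$ is a unit vector and $\omega\in\mathbb C\setminus\{0\}$. Write $x=x_1e+x'$ with $x'\perp e$, and put $z=e^{\omega x_1}$. We claim that:
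\begin{itemize}
\item[$(i)$] $\varphi=\alpha z^{-1}+\beta x_1+\sum_{j=0}^{M}\varphi_j(x')z^j$, with constants $\alpha\neq0$ and $\beta$;
\item[$(ii)$] each $w(\theta)$, $\theta\in\Theta'$, is a polynomial in $z$ with coefficients depending on $x'$;
\item[$(iii)$] $-\mu\notin\Lambda$.
\end{itemize}

Set $\partial_z=\omega^{-1}e^{-\omega x_1}\partial_1$ and $\vartheta=z\partial_z$. By (\ref{parts}), $\partial_z\in\mathfrak v$. Since $\Delta=\omega^2(z^2\partial_z^2+z\partial_z)+\Delta_{x'}$, we have $(\mathrm{ad}\,\partial_z)^3\Delta=0$. So $(\mathrm{ad}\,\partial_z)^j\Gamma_\varphi\in\mathfrak v$ for $j\geq3$.

The coefficients of this field have frequencies in $\Lambda+j\mu$, whereas only finitely many frequencies occur in $\mathfrak v$. The field therefore vanishes for large $j$. As
\[
\Gamma_\varphi=\omega z(\partial_1\varphi)\partial_z+\nabla_{x'}\varphi\cdot\nabla_{x'},
\]
both $z\partial_1\varphi$ and $\nabla_{x'}\varphi$ are polynomials in $z$. The first fact gives $(i)$ with $\alpha,\beta$ depending on $x'$, and the second shows that they are constant. Finally $\alpha\neq0$ because $\mu\in\Lambda$.

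By $(i)$, $L^\circ=P(\vartheta)+L'$, where $P$ is a polynomial of degree two and $L'$ involves only $x'$. From $\partial_z\vartheta=(\vartheta+1)\partial_z$ we get, for every polynomial $R$,
\[
[R(\vartheta)\partial_z,L^\circ]=R(\vartheta)\big(P(\vartheta+1)-P(\vartheta)\big)\partial_z.
\]
By induction, $\vartheta^j\partial_z\in\mathfrak g$ for all $j\geq0$. In particular $z\partial_z^2\in\mathfrak g$, and $[\partial_z^j,z\partial_z^2]=j\partial_z^{j+1}$ gives $\partial_z^j\in\mathfrak g$ for all $j\geq1$. By (\ref{dim}), the function $f=\partial_zw(\theta)$ satisfies
\[
R_1(\partial_z)f=0,\qquad R_2(\vartheta)f=0
\]
for two nonzero polynomials with constant coefficients. For fixed $x'$, the first equation shows that $f$ is an entire function of $z$. The second shows that its $j$-th Taylor coefficient vanishes unless $R_2(j)=0$. This proves $(ii)$.

If $-\mu\in\Lambda$, every $w(\theta)$ is a polynomial both in $z$ and in $1/z$. Then $\partial_ew(\theta)=0$ for all $\theta$, which contradicts $e\in E$. This proves $(iii)$. In particular, since $\Lambda=\bar\Lambda$, there is no nonzero purely imaginary frequency.

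\step{E}{Separation of the exponential terms}

We use the following observation.
\begin{quote}
$(*)$ An exponential polynomial $f\geq0$ is bounded above by an exponential polynomial whose frequencies are among the real frequencies of $f$.
\end{quote}
To prove it, let $p(x)e^{\nu\cdot x}$ be a term of $f$ with $\nu$ not real, and choose $v$ with $\mathrm{Im}\,\nu\cdot v=\pi$. Replace $f$ by $f+e^{-\mathrm{Re}\,\nu\cdot v}f(\cdot+v)\geq f$. This creates no frequency and raises no degree, and it replaces $p$ by $p-p(\cdot+v)$, which has lower degree or is zero. Finitely many such operations remove all the nonreal frequencies.

Let $\mu,\nu$ be distinct nonzero real frequencies of $\varphi$. Applying $(i)$ to each of them gives
\[
\mu\cdot\nu=-j|\mu|^2=-j'|\nu|^2
\]
with integers $j,j'\geq0$. By the Cauchy-Schwarz inequality, either $\mu\perp\nu$ or $\nu=-\mu$, and $(iii)$ excludes the latter. So the nonzero real frequencies are $-\omega_1e_1,\dots,-\omega_ke_k$, with $\omega_j>0$ and orthonormal $e_j$.

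Consider $(i)$ for one of them, $\mu$, and suppose that $M\geq1$ and $\varphi_M\not\equiv0$. Letting $z\to+\infty$ gives $\varphi_M\geq0$. By $(*)$, $\varphi_M$ has a real frequency $\nu'\perp\mu$. Then $\nu'-M\mu$ is a real frequency of $\varphi$, different from $\mu$ and not orthogonal to it, which is impossible. Hence $M=0$.

With $G=E\cap\{e_1,\dots,e_k\}^\perp$ we conclude that
\[
\varphi(x)=q(x_G)+\sum_{j=1}^k\big(\alpha_je^{-\omega_jx_j}+\beta_jx_j\big),
\]
where $\alpha_j>0$ by convexity. The function $q$ is a convex exponential polynomial, bounded below, with no nonzero real frequency. By $(*)$ it has polynomial growth. For each of its frequencies $\nu$, the function $e^{\nu\cdot x}$ is a linear combination of translates of $q$. So $\nu$ is purely imaginary, and $\nu=0$ by step D. Thus $q$ is a polynomial.

\step{F}{The polynomial $q$ has degree at most two}

Suppose that $q$ has degree $M\geq3$. Its leading homogeneous part $q_M$ is convex and nonnegative, so $M\geq4$. Let $v$ maximize $q_M$ on the unit sphere of $G$. Then $\nabla q_M(v)=Mq_M(v)v$ with $q_M(v)>0$, and the matrix $\Sigma=\nabla^2q_M(v)\geq0$ has the eigenvector $v$ with eigenvalue $\sigma_1=M(M-1)q_M(v)>0$.

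For this step, take orthonormal coordinates on $E$ with first axis $\R v$ in which $\Sigma$, extended by zero, is diagonal with entries $\sigma_i\geq0$. The gradient of $\partial_v^{M-2}q$ equals $(M-2)!\,\Sigma x$ plus a constant. Hence $\mathcal E:=\sum\sigma_ix_i\partial_i$ belongs to $\mathfrak g$. By (\ref{parts}), so does $\frac12\Delta-\Gamma_q$.

Every monomial differential operator is an eigenvector of $\mathrm{ad}\,\mathcal E$. So each eigencomponent of $\frac12\Delta-\Gamma_q$ belongs to $\mathfrak g$. Let $O$ be the component with eigenvalue $(M-2)\sigma_1$, which is the eigenvalue of $x_1^{M-1}\partial_1$. The operator $\partial_i^2$ has eigenvalue $-2\sigma_i\leq0$, so $O\in\mathfrak v$.

Say that a polynomial vector field has \emph{type} $j$ if it has degree $j$ and its leading homogeneous part equals $ct^jv$ at the points $tv$, with $c\neq0$. Since $\nabla q_M(v)$ is a nonzero multiple of $v$, the field $O$ has type $M-1$. The bracket of fields of different types $j$ and $l$ has type $j+l-1$. Brackets with $\partial_v$, which has type $0$, produce from $O$ fields of types $3$ and $2$. These generate fields of every higher type. This contradicts $\dim\mathfrak v<\infty$.

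Together with (\ref{split}), this proves (\ref{phi}).

\step{G}{The form of the cost}

Let $H_J$ be the closed subspace of those $f\in H$ which satisfy, in the sense of distributions on $D$,
\[
\partial_vf=0\quad(v\in F),\qquad(e^{-\omega_jx_j}\partial_{e_j})^{J+1}f=0\quad(1\leq j\leq k).
\]
By $(ii)$, each $w(\theta)$ with $\theta\in\Theta'$ lies in some $H_J$. By Baire's theorem, one $H_J$ contains $w(\theta)$ for an open set of $\theta$, and by analyticity for all $\theta\in\Theta_p$. Letting $t_1,\dots,t_p\to0$, we obtain $g\in H_J$. Since $g$ is continuous, this is (\ref{g}).\hfill\rule{0.5em}{0.5em}

\section{State constraints}

\subsection{Arbitrary initial time. The moving average reduction}

We now allow arbitrary $A_0,A_1$, $h(x,y)$ and $T-s$. Without the multivalued term, this class contains reducible models of the kind found in \cite{EOS,LR}.

\begin{example}\label{eos}
Let $d=1$, $\varphi=0$, $c=Be^{\lambda\delta}$ and $A_1=c(A_0+c+\lambda)$. Then
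\[
d(X+cY)=\big((A_0+c)(X+cY)+u\big)dt+dW.
\]
So a cost $h(x,y)=h_0(x+cy)$ gives a value function of $s$ and $x+cy(\eta)$ alone.
\end{example}

We shall see that adding a wall destroys this reduction. Again we take $s=0$. Let $I=[-\delta,(T\wedge\delta)-\delta]$, and extend elements of $L^2(I)=L^2(I;\R^d)$ by zero. Adding $\zeta\in L^2(I)$ to a history $\eta$ adds to the equation the deterministic drift
\[
a_\zeta(t)=\mathbf 1_{\{t\leq\delta\}}\Big(B\zeta(t-\delta)+A_1\int_{t-\delta}^0e^{\lambda(r-t)}\zeta(r)dr\Big),
\]
and $\zeta$ does not appear directly in $Y(T)$. By the Cameron-Martin formula,
\begin{equation}
U(\eta+\zeta)(x)=\E\Big[g\big(X^{x,\eta}(T),Y^{x,\eta}(T)\big)\exp\Big(\int_0^Ta_\zeta\cdot dW-\frac12\int_0^Ta_\zeta\cdot a_\zeta\,dt\Big)\Big]. \label{cm}
\end{equation}
The right side is an entire function of $\zeta$ in the complexification of $L^2(I)$, and it is jointly continuous in $(\zeta,x)$.

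The wall is detected by the impulses
\[
\zeta_{\epsilon,v}=\epsilon^{-1}\mathbf 1_{[-\delta,\epsilon-\delta]}B^{-1}v,\qquad v\in\R^d.
\]
These histories may leave $\bar D$, but (\ref{cm}) will let us reach them by analytic continuation. We denote by $\mathcal N(x)$ the exterior normal cone of $\bar D$ at $x$.

\begin{lemma}\label{impulse}
Let $\eta\in L^2(-\delta,0;\R^d)$, $x\in\bar D$, and $v_\epsilon\to v$ as $\epsilon\to0$. Then
\[
\lim_{\epsilon\to0}U(\eta+\zeta_{\epsilon,v_\epsilon})(x)=
\left\{
\begin{array}{ll}
U(\eta)(x+v),&\text{if }x+v\in\bar D,\smallskip\\
U(\eta)(x),&\text{if }v\in\mathcal N(x).
\end{array}
\right.
\]
\end{lemma}

\begin{proof}
By (\ref{lip}) we may take $v_\epsilon=v$, and the corresponding solutions $X^\epsilon$ are bounded on $[0,T]$ by one random variable with all exponential moments. Let $0<c<1$. In the first case put $\bar x=x+v$ and $\gamma(t)=c(x+tv/\epsilon)$. In the second put $\bar x=x$ and $\gamma(t)=cx$.

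On $[0,\epsilon]$ the path $\gamma$ stays in a fixed compact subset of $D$, so $\int_0^\epsilon\varphi(\gamma)dt\to0$. It\^o's formula and (\ref{vi}) give
\[
\E|X^\epsilon(\epsilon)-c\bar x|^2\leq(1-c)^2|x|^2+2\,\E\int_0^\epsilon(X^\epsilon-\gamma)\cdot\Big(\frac v\epsilon-\gamma'\Big)dt+o(1)\leq C(1-c)+o(1).
\]
In the second case we used $(X^\epsilon-x)\cdot v\leq0$. Letting $c\uparrow1$, we find that $X^\epsilon(\epsilon)\to\bar x$ in probability.

At time $\epsilon$ the impulse has left the history. The histories of $X^\epsilon$ and $X^{\bar x,\eta}$ at that time differ only on $[0,\epsilon]$, so their $L^1$ distance tends to zero. Applying (\ref{lip}) from time $\epsilon$, and then dominated convergence, completes the proof.
\end{proof}

\begin{theorem}\label{wall}
Assume $\mathrm{(H}_1-\mathrm{H}_3\mathrm{)}$ and suppose that $V$ has finite memory at some time $s<T$. Then
\[
V(s,x,\eta)=V(s,x',\eta)
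\]
for all $\eta\in\mathcal C$ and all $x,x'\in\bar D$ such that $x-x'$ lies in the linear span of the normal cones of $\bar D$. In particular, if $\bar D$ contains no line, then $V(s,x,\eta)$ does not depend on $x$.
\end{theorem}

\begin{proof}
By continuity we may suppose that $\eta$ takes values in $D$. For points $x^1,\dots,x^p\in D$, consider the analytic map
\[
\ell(\zeta)=\big(U(\eta+\zeta)(x^i)\big)_{i\leq p},\qquad\zeta\in L^2(I).
\]
By Lemma \ref{rank}, its rank is at most $n$ when $\|\zeta\|_\infty$ is small. The minors of its derivative are analytic along rays, so the bound holds for all bounded $\zeta$, and by density for all $\zeta$.

Let $N$ be the largest rank over all $\zeta$ and all choices of points. Keep $N$ points for which $\ell$ attains rank $N$. It then has rank $N$ on a dense open set. It suffices to prove the assertion for $f=U(\eta+\zeta_1)$, with $\zeta_1$ in that set.

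Near $\zeta_1$ the map $\ell$ is a submersion. It has an analytic section $\sigma$ on a ball $\mathcal O$ around $\theta_1=\ell(\zeta_1)$, with $\sigma(\theta_1)=\zeta_1$. Put $\Psi(\theta,x)=U(\eta+\sigma(\theta))(x)$. By maximality of $N$, each function $\zeta\mapsto U(\eta+\zeta)(x)$ with $x\in D$ is constant on the local fibres of $\ell$. Thus, for $\zeta$ near $\zeta_1$,
\begin{equation}
U(\eta+\zeta)(x)=\Psi(\ell(\zeta),x),\qquad x\in\bar D. \label{chart}
\end{equation}
Since $\ell$ is continuous for the $L^1$ norm, it maps a set $\{\zeta\in L^2(I):\|\zeta-\zeta_1\|_{L^1}<r\}$ into a compact subset of $\mathcal O$. This set is convex and open in $L^2(I)$, so (\ref{chart}) holds on all of it by analyticity. It contains $\sigma(\theta)+\zeta_{\epsilon,v}$ whenever $|\theta-\theta_1|$ and $|v|$ are small, uniformly in $\epsilon$.

Define $R_v\theta=(\Psi(\theta,x^i+v))_{i\leq N}$. Letting $\epsilon\to0$ in (\ref{chart}) and using Lemma \ref{impulse}, we get, for such $\theta,v$ and all $x\in\bar D$,
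\begin{equation}
\Psi(R_v\theta,x)=
\left\{
\begin{array}{ll}
\Psi(\theta,x+v),&\text{if }x+v\in\bar D,\smallskip\\
\Psi(\theta,x),&\text{if }v\in\mathcal N(x).
\end{array}
\right. \label{action}
\end{equation}
In particular $R_0=\mathrm{Id}$ and, locally, $R_{v'}R_v=R_{v+v'}$. Write $\theta(v)=R_v\theta_1$.

Let $x\in\mathrm{Bd}(D)$ and $\nu\in\mathcal N(x)$. For small $v$ with $x+v\in D$, and small $t\geq0$,
\[
f(x+v+t\nu)=\Psi(R_{t\nu}\theta(v),x)=\Psi(\theta(v),x)=f(x+v).
\]
So $\partial_\nu f=0$ on a nonempty open subset of $D$. It remains to show that $f$ is analytic in $D$. By (\ref{action}), this follows if $\theta(v)$ is analytic near $0$.

We use the averaging argument of Bochner \& Montgomery \cite{BM}. For a smooth probability density $\chi$ supported near $0$, put
\[
\Xi(\theta)=\int R_{v'}\theta\;\chi(v')dv',\qquad\Xi_j(\theta)=-\int R_{v'}\theta\;\partial_j\chi(v')dv'.
\]
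By (\ref{cm}), $R_v\theta$ is holomorphic in $\theta$ on a fixed complex neighbourhood of $\theta_1$, and jointly continuous. Hence $\Xi$ and $\Xi_j$ are analytic, and $d\Xi(\theta_1)$ is invertible if the support of $\chi$ is small. The function
\[
\Xi(\theta(v))=\int\theta(v+v')\chi(v')dv'
\]
is smooth, with partial derivatives $\Xi_j(\theta(v))$. So $\theta(v)$ is smooth and solves $\partial_j\theta=d\Xi(\theta)^{-1}\Xi_j(\theta)$. Along the ray $t\mapsto tv$ this is an analytic differential equation with parameter $v$, and $\theta(v)$ is analytic.

Finally, $\bar D$ is the intersection of its supporting half-spaces. Its normal cones therefore span $\R^d$ when it contains no line.
\end{proof}

\begin{corollary}\label{ansatz}
Assume $\mathrm{(H}_1-\mathrm{H}_3\mathrm{)}$ and that $\bar D$ contains no line. If, at some time $s<T$, the value $V(s,\xi(0),\xi)$ depends on $\xi\in\mathcal C$ only through $\xi(0)$ and $y(\xi)$, then $V(s,\cdot,\cdot)$ is constant on $\bar D\times\mathcal C$. This reduction holds for all $s\in[0,T)$ if and only if $h$ is constant on $\bar D\times y(\mathcal C)$.
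\end{corollary}

\begin{proof}
By Remark \ref{diag} and Theorem \ref{wall}, $U(\eta)(x)=\bar U(y(\eta))$ on $\mathcal C\times\bar D$ for some function $\bar U$. Fix a $D$-valued $\eta\in\mathcal C$ and a small continuous $\zeta$ supported in $I$.

If $\zeta'$ is continuous, supported in $I$ and $y(\zeta')=0$, then $U(\eta+\zeta+t\zeta')$ is constant for small $t$, hence for all $t$ by (\ref{cm}). By density, $U(\eta+\zeta+\zeta')=U(\eta+\zeta)$ for every $\zeta'\in L^2(I)$ with $y(\zeta')=0$.

Choose $v_\epsilon$ with $y(\zeta_{\epsilon,v_\epsilon})=y(\zeta)$. Then $v_\epsilon\to v=e^{\lambda\delta}By(\zeta)\in D$, and Lemma \ref{impulse} gives
\[
U(\eta+\zeta)(0)=\lim_{\epsilon\to0}U(\eta+\zeta_{\epsilon,v_\epsilon})(0)=U(\eta)(v)=U(\eta)(0).
\]
Thus $\bar U$ is locally constant on the open convex set $y(\mathcal C([-\delta,0];D))$, and $U$ is constant by continuity.

As $s\to T$, $U(\eta)(x)$ tends to $g(x,y(\eta))$, which gives the necessity in the last assertion. Sufficiency holds because $(X(T),Y(T))\in\bar D\times y(\mathcal C)$.
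\end{proof}

\subsection{Reflection on a half-line}

With a single wall, the value function retains every part of the history that acts on the system before time $T$. We use the backward uniqueness theorem of Escauriaza, Seregin \& \v{S}ver\'ak \cite{ESS} in the following special case, which requires no boundary condition: \emph{a smooth solution of $\partial_tf+\frac12\partial_x^2f=0$ on $[t_0,t_1]\times[R,\infty)$, with $|f|\leq Ce^{Cx^2}$ and $f(t_0,\cdot)=0$, vanishes identically.}

\begin{theorem}\label{recall}
Assume $\mathrm{(H}_1-\mathrm{H}_3\mathrm{)}$ with $d=1$, $\varphi$ the indicator of $[-l,\infty)$, $A_0=A_1=0$ and $h=h(x)$. Suppose that $g\in C^1$, $|g'|\leq Ce^{\kappa|x|}$, and that $h$ has no period on $[-l,\infty)$. Let $0<T-s\leq\delta$ and $\eta_1,\eta_2\in\mathcal C$. If
\[
V(s,x,\eta_1)=V(s,x,\eta_2)
\]
for all $x$ in a nonempty open interval, then $\eta_1=\eta_2$ on $[-\delta,T-s-\delta]$.
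\end{theorem}

\begin{proof}
Take $s=0$. Put $b_i(t)=B\int_0^t\eta_i(r-\delta)dr$, with $b_i=0$ for $t<0$, and $\gamma_i=-l-b_i$. For $x\geq\gamma_i(t)$, let $w_i(t,x)$ be the expectation of $g(X(T))$ for the reflected process with drift $b_i'$ started from $x+b_i(t)$ at time $t$. Skorokhod's formula gives
\[
X(T)=b_i(T)+W(T)-W(t)+\max\{x,M_t\},\qquad M_t=\max_{t\leq r\leq T}\big(\gamma_i(r)-W(r)+W(t)\big).
\]
Thus $w_i$ is continuous, has at most exponential growth, and $w_i(T,x)=g(x+b_i(T))$. By the Markov property it solves $\partial_tw_i+\frac12\partial_x^2w_i=0$ in $\{t<T,\ x>\gamma_i(t)\}$, so it is analytic in $x$ there. Moreover
\[
\partial_xw_i(t,x)=\E\big[g'(X(T))\mathbf 1_{\{M_t\leq x\}}\big].
\]
This derivative is bounded on bounded sets. Since $\gamma_i$ is Lipschitz, it tends to zero at every point $(t,\gamma_i(t))$ with $t<T$.

By hypothesis and analyticity, $w_1(0,\cdot)=w_2(0,\cdot)$. Backward uniqueness gives $w_1=w_2$ for large $x$ and $0\leq t<T$. By analyticity, they agree for all $x>\max\{\gamma_1(t),\gamma_2(t)\}$. Letting $t\to T$ and using that $g$ has no period, we get $b_1(T)=b_2(T)$.

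Suppose that $b_1\neq b_2$. After exchanging the indices if necessary, there is an interval $(t_1,t_2)\subset(0,T)$ on which $\gamma_1<\gamma_2$, with $\gamma_1(t_2)=\gamma_2(t_2)$. In the region between the two curves, $\partial_xw_1$ is a bounded solution of the backward heat equation. It vanishes on $\gamma_1$. It also vanishes on $\gamma_2$, because it equals $\partial_xw_2$ to the right of that curve.

A Brownian motion started in this region leaves it before time $t_2$ almost surely. By optional stopping, $\partial_xw_1=0$ there. Hence $w_1(t,\cdot)$ is constant for $t\in(t_1,t_2)$. A second use of backward uniqueness and analyticity shows that $g$ is constant, a contradiction. So $b_1=b_2$ on $[0,T]$, and differentiation gives the result.
\end{proof}

\end{document}
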